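# A ONE-PROBE RANDOMIZED $C_L$ WITH LOGARITHMIC EXCESS ERROR FOR LOCAL NONLINEAR SMOOTHERS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized selection criteria are usually regarded as cheap approximations of exact ones. We show that for nonlinear smoothers a suitable randomized criterion is much better than the exact one in the worst case. A signal of length $n$ is observed in Gaussian white noise of known variance $\sigma^2$. We are given $M$ smoothers, each of which computes an output value from a known window of about $k$ observations in a series or an image. They may otherwise be arbitrary, even discontinuous. Our criterion needs one extra fit per smoother and leads to an average of two clipped fits. For every signal, the expected average squared error of this estimate exceeds that of the best smoother for the data at hand by at most a constant times $\sigma^2k\log M\,\log n\,(\log\log n)^4/n$. For bounded $k$ and $M\le e^{\sqrt n}$ this is minimax up to the factor $(\log\log n)^4$. The linear dependence on $k$ is necessary at confidence level $1-O(n^{-2})$. In the same class, Stein's exact unbiased risk estimate can lose order $n^{-1/2}$, and its usual Monte Carlo version order $n^{-2/3}$, whatever the step size. With further logarithmic factors, the bound extends to one-dimensional total variation denoising with bounded penalty and to well-conditioned convex problems with local interactions.

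*AMS subject classifications.* Primary 62G08; secondary 62C20, 62H35, 65C05.

*Key words and phrases.* Smoothing parameter, randomized $C_L$, partial cross-validation, Monte Carlo SURE, nonlinear smoother, oracle inequality.

## 1. Introduction

Suppose that we observe

$$y=m+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$

where $m\in\mathbb R^n$ is an unknown curve or image and $\sigma$ is known. Let $\mu_h:\mathbb R^n\to\mathbb R^n$, $h\in H$, be $M\ge2$ measurable smoothers. The index $h$ may collect several smoothing parameters, or distinguish unrelated methods. We judge an estimate $\tilde m$ by its average squared error $\Delta(\tilde m)=n^{-1}\|\tilde m-m\|^2$. We write $\Delta(h)$ for $\Delta(\mu_h(y))$ and $\hat h_0$ for its minimizer over $H$. No selector can do better than $\hat h_0$, and $\Delta(\tilde m)-\Delta(\hat h_0)$ is called the *excess error* of $\tilde m$.

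For regular $\mu_h$, the standard criterion is the unbiased risk estimate of Stein (1981). Up to a constant it is

$$\mathrm{CL}(h)=n^{-1}\|y-\mu_h(y)\|^2+2\sigma^2n^{-1}\operatorname{div}\mu_h(y),\tag{1.2}$$

which reduces to Mallows' $C_L$ for linear smoothers. The divergence is often hard to compute. Girard (1989), for linear smoothers, and Ye (1998) and Ramani, Blu and Unser (2008), for nonlinear ones, estimate it by rerunning the smoother on simulated inputs. We denote by $\mathrm{RCL}_\tau$ the criterion (1.2) with the divergence replaced by

$$\frac1{n_R}\sum_{j=1}^{n_R}\frac{\langle w^j,\ \mu_h(y+\sigma\tau w^j)-\mu_h(y)\rangle}{\sigma\tau},\tag{1.3}$$

where the *probes* $w^j$ are independent standard Gaussian vectors and $\tau>0$ is a step size.

Girard (1998) determined the cost of randomization for kernel smoothers. The excess error of the exact selector is of order $\sigma^2/n$, as in Härdle, Hall and Marron (1988). Randomization dilates its limit law by a factor below $1+1/n_R$, whereas partial cross-validation, which tests only a fraction of the points, is far less efficient for the same work. He expected the comparison to carry over to many other estimates. For linear smoothers, fast rates are now known without any assumption on the signal, provided that fits may be averaged. The excess risk is $O(\sigma^2\log M/n)$ for affine estimates of operator norm at most one [Bellec (2018), following Leung and Barron (2006)]. It is $O(\sigma^2/n)$ for ordered smoothers [Bellec and Yang (2020)].

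Much less is known for nonlinear smoothers, although these are a main use of (1.3). The bound of Donoho and Johnstone (1995) for soft thresholding has order $n^{-1/2}$, up to logarithms. Bellec and Zhang (2021) study the minimizer of (1.2) over finitely many Lipschitz estimates. Their remainder has worst-case order $n^{1/4}$ in Euclidean norm, hence at least $n^{-1/2}$ on the scale of $\Delta$. Rates near $1/n$ are known for particular classes of coordinatewise rules, such as posterior means [Jiang and Zhang (2009), Ghosh, Ignatiadis, Koehler and Lee (2025)]. We know of no such result for a general family of nonlinear filters.

This paper asks whether nonlinear smoothers, available only as programs, can be tuned with an excess error near $\sigma^2/n$ at the cost of one probe. We show that they can whenever they are *local*, that is, whenever each output depends on a known window of inputs. For windows of bounded size, the worst-case excess errors compare as follows, in units of $\sigma^2/n$.

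| Procedure | Excess error | Result |
|---|---|---|
| Exact criterion (1.2), $M=2$ | at least $cn^{1/2}$ | Proposition 2.1 |
| Gaussian probes (1.3), any $\tau$ and $n_R$, $M=2$ | at least $cn^{1/3}$ | Proposition 2.1 |
| One probe as in Section 3 | at most $C\log M\log n(\log\log n)^4$ | Theorem 3.2 |
| Any procedure, $M\le e^{\sqrt n}$ | at least $c\log M\log n$ | Theorem 4.1 |

The first two lines hold with probability bounded away from zero, and the last two in expectation. So the exact divergence is the wrong benchmark for nonlinear smoothers. For bounded windows, the unavoidable price of nonlinearity is one factor $\log n$, up to iterated logarithms.

The new criterion combines the two approaches that Girard (1998) compared. Like partial cross-validation, it examines only a scattered subset of the sites. Like randomized $C_L$, it perturbs all of them in a single extra fit. The perturbations are not infinitesimal, and they are weighted so that the smoothness of the Gaussian density replaces that of the smoother.

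Several ingredients have precedents. Deledalle, Vaiter, Fadili and Peyré (2014) exploit the regularizing effect of a finite step in (1.3), and Oliveira, Lei and Tibshirani (2021) estimate the risk at an inflated noise level. Batson and Royer (2019) mask scattered pixels. Kernel-weighted random differences go back at least to Polyak and Tsybakov (1990), and Zhang (1997) uses Fourier kernels for Gaussian mixtures. Our final averaging step is a variant of the two-point rules of Audibert (2008) and Dai, Rigollet and Zhang (2012). The main new result is Theorem 3.1. It bounds the error in comparing two smoothers by the distance between their *fits*, with no reference to their derivatives.

Section 2 defines locality and examines the standard criteria. Section 3 gives the procedure and its guarantees, and Section 4 the lower bounds. Proofs are in the Appendix. Throughout, $n\ge16$, and $C,c$ denote positive universal constants whose values may change.

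## 2. Local smoothers and the standard criteria

A *$(k,g)$-partition* divides the sites $1,\dots,n$ into cells of at most $k$ sites. It comes with a symmetric neighbor relation under which every cell is its own neighbor and has at most $g$ neighbors. A map $\nu:\mathbb R^n\to\mathbb R^n$ is *local* if each $\nu(z)_i$ depends only on the coordinates of $z$ in the cells neighboring the cell of $i$. The partition is assumed known and common to all $h$.

Suppose, for example, that the sites form a box in $\mathbb Z^d$ and that each output depends on the inputs within sup-distance $R\ge1$. Cubes of side $R$ then give $k=R^d$ and $g=3^d$. This covers:

- median and bilateral filters, and nonlocal means with a finite search window;
- translation-invariant wavelet thresholding with a given number of levels;
- pretrained convolutional networks with a finite receptive field;
- any given number of iterations of a local restoration algorithm.

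Model (1.1) and the loss are invariant under rotations. Rules acting separately on blocks of $k$ coefficients in a known orthonormal basis are therefore also covered, with $g=1$.

Locality does not rescue the standard criteria, even when $k=g=1$.

**Proposition 2.1.** *Let $m=0$ and $\sigma=1$. Let $\Gamma$ be either* (i) $\mathrm{CL}$, *or* (ii) $\mathrm{RCL}_\tau$ *with arbitrary deterministic sequences $\tau=\tau_n$ and $n_R=n_R(n)$. For all large $n$ there are two smooth, 1-Lipschitz, coordinatewise smoothers such that, with probability at least $c$,*

$$\Gamma(2)<\Gamma(1)-\tfrac14\Delta(2),\qquad \Delta(1)=0,$$

*and $\Delta(2)\ge cn^{-1/2}$ in case* (i), *$\Delta(2)\ge cn^{-2/3}$ in case* (ii).

Part (i) adapts an oscillating example of Bellec and Zhang (2021): two smoothers can have close fits and very different derivatives. In part (ii), a small step inherits this defect, while a large step creates a bias.

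## 3. A randomized criterion with one probe

Put

$$D=\lceil24\log(2n)\rceil,\qquad a=D^{-1/2},\qquad B=\tfrac12\sqrt D .$$

Define a density $q$, a kernel $\kappa$ and a weight $\psi$ by

$$q(t)=\frac{e^{-|t|/a}}{2a},\qquad 
\kappa(t)=\frac1\pi\int_0^\infty\omega\bigl[1-(1-\operatorname{sech}a\omega)^D\bigr]\sin(\omega t)\,d\omega,\qquad \psi=\frac\kappa q.\tag{3.1}$$

These depend only on $n$.

The probe $w$ is drawn independently of $y$, and the same probe is used for every $h$.

1. Each cell is activated independently with probability $1/g$.
2. Each active cell marks one of its sites, chosen uniformly.
3. At the marked sites the $w_i$ are independent with density $q$. Elsewhere $w_i=0$.
4. A marked site is *retained* if no other neighbor of its cell is active.

Let $S$ be the set of retained sites. If $i$ belongs to a cell $\mathcal C$ with $g_{\mathcal C}$ neighbors, then

$$p_i:=P(i\in S)=\frac{(1-1/g)^{g_{\mathcal C}-1}}{g|\mathcal C|}\ \ge\ \frac1{eg|\mathcal C|},\tag{3.2}$$

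with the convention $0^0=1$.

Let $r_h(z)$ be $\mu_h(z)-z$ with every coordinate clipped to $[-\sigma B,\sigma B]$. The clipped fit is $m_h^*=y+r_h(y)$, and we put

$$\Delta^*(h)=\Delta(m^*_h),\qquad d^2(h,h')=n^{-1}\|m_h^*-m_{h'}^*\|^2 .$$

When $\max_i|\varepsilon_i|\le B$, each clipping interval around $y_i$ contains $m_i$, so $\Delta^*(h)\le\Delta(h)$. Our criterion is

$$\mathrm{RCL}^*(h)=\frac1n\|y-m_h^*\|^2+\frac{2\sigma}n\sum_{i\in S}\frac{\psi(w_i)}{p_i}\,r_h(y+\sigma w)_i .\tag{3.3}$$

It requires only the two fits $\mu_h(y)$ and $\mu_h(y+\sigma w)$.

Exact locality can be relaxed to the following condition.

**Condition (L).** There are measurable local maps $\nu_h$, which may depend on $m$, such that with probability at least $1-n^{-2}$,

$$\|\mu_h(z)-\nu_h(z)\|_\infty\le\sigma/n\qquad\text{for all }h\in H\text{ and }z\in\{y,\ y+\sigma w\}.$$

The procedure does not use the $\nu_h$. Local smoothers satisfy (L) for every $m$. Set

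$$\rho_n=\frac{\sigma^2}{n}\,g^3k\,\log n\,(\log\log n)^4 .$$

**Theorem 3.1.** *Assume* (1.1) *and* (L). *There is an event $\Omega$ of probability at least $1-2n^{-2}$, on which $\Delta^*(h)\le\Delta(h)$ for all $h$, with the following property. For every $\gamma\in(0,1]$ and $x>0$, on $\Omega$ and outside an event of probability at most $e^{-x}$, all $h,h'\in H$ satisfy*

$$\Bigl|\bigl[\mathrm{RCL}^*(h)-\mathrm{RCL}^*(h')\bigr]-\bigl[\Delta^*(h)-\Delta^*(h')\bigr]\Bigr|\le\gamma\,d^2(h,h')+\frac{C\rho_n(\log M+x)}\gamma .\tag{3.4}$$

The term $\gamma d^2$ can be absorbed by averaging two fits. Define

$$\hat h_1=\arg\min_h\mathrm{RCL}^*(h),\qquad 
\hat h_2=\arg\min_h\Bigl\{\mathrm{RCL}^*(h)-\tfrac14d^2(h,\hat h_1)\Bigr\},\qquad 
\hat m=\tfrac12\bigl(m^*_{\hat h_1}+m^*_{\hat h_2}\bigr).\tag{3.5}$$

**Theorem 3.2.** *Assume* (1.1) *and* (L). *For every $x>0$, with probability at least $1-2n^{-2}-e^{-x}$,*

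$$\Delta(\hat m)\le\Delta(\hat h_0)+C\rho_n(\log M+x).$$

*Moreover, $E\Delta(\hat m)\le E\Delta(\hat h_0)+C\rho_n\log M$.*

For local smoothers this needs no assumption on $m$, and no continuity, boundedness or ordering of the $\mu_h$. The comparison is with $\hat h_0$, so it holds against every data-driven selector at once.

**Remark 3.1.** The gain over Proposition 2.1 comes from the probe, not from the averaging. On the event in that proposition, rule (3.5) applied to $\Gamma$ and the original fits selects the worse smoother twice.

**Remark 3.2.** Theorem 3.1 also controls the single selector $\hat h_1$. Let $\gamma\le1/4$ and work on the event where (3.4) holds. Since $d^2(h,h')\le2\Delta^*(h)+2\Delta^*(h')$,

$$\Delta^*(\hat h_1)\le(1+8\gamma)\Delta(\hat h_0)+C\rho_n(\log M+x)/\gamma .$$

Suppose in addition that the minimizer $h^*$ of $\Delta^*$ is quadratic, in the sense that $\Delta^*(h)-\Delta^*(h^*)\ge2\gamma d^2(h,h^*)$ for all $h$. Then (3.4) gives the same bound with $1$ in place of $1+8\gamma$.

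Penalized least squares estimates are rarely exactly local. The next result verifies (L), for every signal, in two standard situations.

**Proposition 3.3.** (a) *Let $\mu_h(z)$ minimize $\frac12\|z-\mu\|^2+\lambda_h\sum_{i<n}|\mu_{i+1}-\mu_i|$, where $0\le\lambda_h\le\bar\lambda$. Then* (L) *holds for every $m$, with $g=3$ and*

$$k\le C(1+\bar\lambda^2/\sigma^2)\log n .$$

(b) *Let the sites form a box in $\mathbb Z^d$, and let $\mu_h(z)=X\hat\beta(z)$, where $\hat\beta(z)$ minimizes*

$$\tfrac12\|z-X\beta\|^2+P(\beta)+\sum_jf_j(\beta_j),\qquad\beta\in\mathbb R^n .$$

*Here $X$, $P$ and the $f_j$ may depend on $h$. The $f_j$ are closed proper convex functions, and $P$ is convex and differentiable. Suppose that, for every $h$:*

- *each coordinate of $X\beta$, $X^T\beta$ and $\nabla P(\beta)$ depends only on the coordinates of $\beta$ within sup-distance $R_0\ge1$;*
- *the function $\frac12\|X\beta\|^2+P(\beta)$ is $\alpha$-strongly convex and has an $A$-Lipschitz gradient, with $A/\alpha\le Q$.*

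*Then* (L) *holds for every $m$, with $g=3^d$ and $k\le(CR_0Q\log(Qn))^d$.*

Part (b) includes Huber-smoothed total variation, with or without positivity constraints. It also includes the lasso and the elastic net for banded designs with a well-conditioned quadratic part. For fixed $\bar\lambda/\sigma$, or fixed $d,R_0,Q$, the excess error is thus $\sigma^2\log M/n$ times a power of $\log n$.

**Remark 3.3.** The theorems require Gaussian noise of known variance, and we have not tried to make the constants practical. The bounds are informative when windows are small compared with $n\Delta(\hat h_0)/\sigma^2$, as for images at a fixed signal-to-noise ratio. They do not improve the linear theory of wide kernel smoothers. We have not verified (L) with small $k$ for unsmoothed total variation in two dimensions or for the lasso with a dense design.

## 4. Comparison with the best possible procedure

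In this section $\tilde m$ is any estimate, possibly randomized. It may use complete knowledge of the smoothers and unlimited computation.

**Theorem 4.1.** *Let $2\le M\le e^{\sqrt n}$. There are $M$ coordinatewise smoothers, so that $k=g=1$, such that every $\tilde m$ satisfies*

$$\sup_m\Bigl\{E\Delta(\tilde m)-\min_hE\Delta(h)\Bigr\}\ \ge\ c\,\frac{\sigma^2\log M\,\log n}{n}.$$

Since $E\Delta(\hat h_0)\le\min_hE\Delta(h)$, the same bound applies to the expected excess error. For bounded $k$ and $g$, Theorem 3.2 is therefore minimax up to $(\log\log n)^4$. Neither further probes nor exact formulas can gain more than this factor in the worst case. In particular, the rate $\sigma^2\log M/n$ of the linear theory is unattainable.

**Theorem 4.2.** *Let $64\le k\le n$. There are two smoothers, local for a $(k,1)$-partition, such that every $\tilde m$ satisfies*

$$\sup_mP\Bigl(\Delta(\tilde m)-\Delta(\hat h_0)\ge\frac{\sigma^2k}{128\,n}\Bigr)\ge\frac1{16(k+2)} .$$

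**Remark 4.1.** The last probability exceeds $3n^{-2}$. Take $x=2\log n$ and $M=2$ in Theorem 3.2. The smallest excess error that can be guaranteed with probability $1-3n^{-2}$ is then $\sigma^2k/n$, up to logarithmic factors, for bounded $g$ and $64\le k\le n$. We do not claim that the dependence on $k$ is optimal in expectation.

## APPENDIX

By rescaling we take $\sigma=1$. We write $\varphi$ for the standard normal density.

**Lemma 1.** *Let $\zeta\sim N(0,1)$ and $\xi\sim q$ be independent, and put $\bar\zeta=\zeta1_{\{|\zeta|\le B\}}$. There is a number $\Psi$, with $B\le\Psi\le C\sqrt D\log^2D$, such that $|\psi|\le\Psi$ and, for every bounded measurable $G$,*

$$EG(\zeta+\xi)^2\le\tfrac43EG(\zeta)^2+3\|G\|_\infty^2e^{-D/8},\tag{A.1}$$

$$\bigl|E\psi(\xi)G(\zeta+\xi)-E\bar\zeta G(\zeta)\bigr|\le4\Psi\|G\|_\infty e^{-D/8}.\tag{A.2}$$

**Proof.** Put $W(\omega)=1-(1-\operatorname{sech}a\omega)^D$. Since $W$ is even,

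$$\kappa(t)=\frac1{2\pi}\int i\omega W(\omega)e^{-i\omega t}\,d\omega .$$

Let $\omega=s+i\theta$ with $|\theta|\le1/a$. Then

$$\operatorname{Re}\cosh a\omega=\cosh(as)\cos(a\theta)\ge\tfrac12\cosh(as)\ge\tfrac12 .$$

If $\operatorname{Re}z\ge1/2$, then $|1-1/z|\le1$. Hence $W$ is analytic on this strip, and there

$$|W(\omega)|\le\min\{2,\ D|\operatorname{sech}a\omega|\}\le\min\{2,\ 4De^{-a|s|}\}.$$

Moving the contour to $\theta=-\operatorname{sgn}(t)/a$ gives

$$|\kappa(t)|\le\frac{e^{-|t|/a}}{2\pi}\int\Bigl(|s|+\frac1a\Bigr)\min\{2,4De^{-a|s|}\}\,ds\le\frac{C\log^2D}{a^2}\,e^{-|t|/a}.$$

Dividing by $q$ proves the bound on $\psi$. We enlarge $\Psi$ if necessary so that $\Psi\ge B$.

For $|t|\le B=1/(2a)$ we have $Ee^{t\xi}=(1-a^2t^2)^{-1}\le4/3$. The density of $\zeta+\xi$ at such a point is

$$\varphi(t)\,Ee^{t\xi-\xi^2/2}\le\tfrac43\varphi(t).$$

Chernoff's bound with exponent $B$ gives

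$$P(|\zeta+\xi|>B)\le\tfrac83e^{-B^2/2}=\tfrac83e^{-D/8}.\tag{A.3}$$

These two facts prove (A.1).

Next, $E\psi(\xi)G(\zeta+\xi)=\int G\cdot(\kappa*\varphi)$. The Fourier transforms of $\kappa*\varphi$ and of $t\varphi(t)$ are $i\omega W(\omega)e^{-\omega^2/2}$ and $i\omega e^{-\omega^2/2}$. For real $s$ we have $0\le1-\operatorname{sech}s\le s^2/2$. Therefore

$$\sup_t|\kappa*\varphi(t)-t\varphi(t)|\le\frac{(2D)^{-D}}{2\pi}\int|\omega|^{2D+1}e^{-\omega^2/2}d\omega=\frac{D!}{\pi D^D}\le\sqrt D\,e^{-D}.$$

The interval $[-B,B]$ thus contributes at most $De^{-D}\|G\|_\infty$ to (A.2). By (A.3), its complement contributes at most $\frac83\Psi\|G\|_\infty e^{-D/8}$. The sum is bounded as claimed. □

The next lemma is the coloring argument of Janson (2004).

**Lemma 2.** *Suppose that variables $X_j$, with $|X_j|\le b$, can be split into $\chi$ classes, each consisting of mutually independent variables. For $0<\lambda\le1/(\chi b)$,*

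$$\log E\exp\Bigl(\lambda\sum_jX_j\Bigr)\le\lambda\sum_jEX_j+\chi\lambda^2\sum_jEX_j^2 .$$

**Proof.** Hölder's inequality over the classes, followed by independence within each class, bounds the left side by $\chi^{-1}\sum_j\log Ee^{\chi\lambda X_j}$. Now use $e^t\le1+t+t^2$ for $|t|\le1$, and $\log(1+t)\le t$. □

**Proof of Theorem 3.1.** Let $\Omega$ be the intersection of the event in (L) with $\{\max_i|\varepsilon_i|\le B\}$. Since $e^{-D/8}\le(2n)^{-3}$, we have $P(\Omega)\ge1-2n^{-2}$. For a map $u:\mathbb R^n\to\mathbb R^n$, put

$$\delta(u)=\langle\varepsilon,u(y)\rangle-\sum_{i\in S}\frac{\psi(w_i)}{p_i}u(y+w)_i .$$

This is linear in $u$. Expanding the squares gives

$$n\bigl[\Delta^*(h)-\mathrm{RCL}^*(h)\bigr]=\|\varepsilon\|^2+2\delta(r_h).\tag{A.4}$$

We must therefore bound $\delta(r_h-r_{h'})$.

*Step 1: decomposition into cells.* Let $\tilde r_h$ be defined like $r_h$, with $\nu_h$ in place of $\mu_h$. Fix $h,h'$ and put $u=\tilde r_h-\tilde r_{h'}$. This map is local, and its coordinates are bounded by $2B$.

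Generate independent $\xi_i\sim q$ at all sites, and use $w_i=\xi_i$ at the marked ones. Then $I_i=1_{\{i\in S\}}$ is independent of $(\varepsilon,\xi)$. If $i$ is retained, no other site in the neighboring cells is perturbed. Hence $u(y+w)_i=u(y+\xi_ie_i)_i$, where $e_i$ is the $i$th coordinate vector.

With $\bar\varepsilon_i=\varepsilon_i1_{\{|\varepsilon_i|\le B\}}$, define for each cell $\mathcal C$

$$Y_{\mathcal C}=\sum_{i\in\mathcal C}\Bigl[\bar\varepsilon_i\,u(y)_i-\frac{I_i}{p_i}\psi(\xi_i)\,u(y+\xi_ie_i)_i\Bigr],\qquad U_{\mathcal C}=\sum_{i\in\mathcal C}u(y)_i^2,$$

and set $X_{\mathcal C}=2Y_{\mathcal C}-\gamma U_{\mathcal C}$. On $\Omega$,

$$\sum_{\mathcal C}X_{\mathcal C}=2\delta(u)-\gamma\|u(y)\|^2 .$$

The variable $X_{\mathcal C}$ depends only on the noise and the simulation variables in the neighbors of $\mathcal C$. A cell shares a neighbor with at most $g^2-1$ other cells. Greedy coloring therefore splits the $X_{\mathcal C}$ into $g^2$ classes, some possibly empty, of mutually independent variables.

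*Step 2: moments.* Put $V=E\|u(y)\|^2$ and $\Lambda=gk\Psi^2$. Condition on all $\varepsilon_j$ with $j\ne i$, and apply (A.2) to $u(y)_i$ as a function of $\varepsilon_i$. Summing over $i$ gives

$$\sum_{\mathcal C}EX_{\mathcal C}\le16nB\Psi e^{-D/8}-\gamma V\le C-\gamma V .\tag{A.5}$$

Each cell contains at most one retained site. By (3.2),

$$|Y_{\mathcal C}|\le2kB^2+2egkB\Psi,\qquad 0\le U_{\mathcal C}\le4kB^2 .$$

The same fact, together with the Cauchy–Schwarz inequality and (A.1), gives

$$\begin{aligned}EY_{\mathcal C}^2&\le2kB^2\,EU_{\mathcal C}+2\sum_{i\in\mathcal C}\frac{\Psi^2}{p_i}\,E\,u(y+\xi_ie_i)_i^2\\&\le C\Lambda\bigl(EU_{\mathcal C}+|\mathcal C|B^2e^{-D/8}\bigr).\end{aligned}$$

Also $EU_{\mathcal C}^2\le4\Lambda EU_{\mathcal C}$ and $nB^2e^{-D/8}\le C$. Hence, for a universal constant $K$,

$$|X_{\mathcal C}|\le K\Lambda,\qquad\sum_{\mathcal C}EX_{\mathcal C}^2\le K\Lambda(V+1).\tag{A.6}$$

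*Step 3: deviations.* Apply Lemma 2 with $\chi=g^2$ and $\lambda=\gamma/(Kg^2\Lambda)$. By (A.5) and (A.6), the terms in $V$ cancel:

$$\log E\exp\Bigl(\lambda\sum_{\mathcal C}X_{\mathcal C}\Bigr)\le\lambda\{C-\gamma V+\gamma(V+1)\}\le\lambda(C+1).$$

Use Markov's inequality and a union bound over the ordered pairs $(h,h')$. Exchanging $h$ and $h'$ changes the sign of $u$. So, on $\Omega$ and outside an event of probability at most $e^{-x}$, all pairs satisfy

$$2|\delta(u)|\le\gamma\|u(y)\|^2+Cg^2\Lambda(\log M+x)/\gamma .\tag{A.7}$$

*Step 4: return to the original smoothers.* Clipping is 1-Lipschitz. On $\Omega$, therefore, $r_h$ and $\tilde r_h$ differ by at most $1/n$ in each coordinate, at both $y$ and $y+w$. By (3.2), $\sum_{i\in S}p_i^{-1}\le egn$. It follows that

$$|\delta(r_h)-\delta(\tilde r_h)|\le B+eg\Psi,\qquad\bigl|\,\|u(y)\|^2-nd^2(h,h')\bigr|\le8B .$$

Both errors are absorbed by the last term of (A.7). Finally, $g^2\Lambda\le Cn\rho_n$, and (A.4) yields (3.4). □

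**Proof of Theorem 3.2.** Take $\gamma=1/12$ in (3.4), and call its last term $T$. Use the indices $0,1,2$ for $\hat h_0,\hat h_1,\hat h_2$. The definition of $\hat h_1$ gives

$$\Delta^*_1-\Delta^*_0\le\gamma d_{01}^2+T .$$

The definition of $\hat h_2$ gives $\mathrm{RCL}^*_2-\mathrm{RCL}^*_0\le\frac14(d_{12}^2-d_{01}^2)$. Since $d_{02}^2\le2d_{01}^2+2d_{12}^2$,

$$\Delta^*_2-\Delta^*_0\le\tfrac14(d_{12}^2-d_{01}^2)+2\gamma(d_{01}^2+d_{12}^2)+T .$$

The parallelogram identity reads $\Delta(\hat m)=\frac12(\Delta^*_1+\Delta^*_2)-\frac14d_{12}^2$. Hence

$$\Delta(\hat m)-\Delta^*_0\le\Bigl(\frac{3\gamma}2-\frac18\Bigr)d_{01}^2+\Bigl(\gamma-\frac18\Bigr)d_{12}^2+T\le T .$$

As $\Delta^*_0\le\Delta(\hat h_0)$ on $\Omega$, the first assertion follows.

Integration over $x$ bounds the contribution of $\Omega$ to the expected excess error by $C\rho_n\log M$. Clipping ensures that $\Delta(\hat m)\le2\|\varepsilon\|^2/n+2B^2$ everywhere. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $C/n$. □

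**Proof of Proposition 3.3.** (a) Put

$$s=\max\{1,\lceil64\bar\lambda^2\rceil\},\qquad N=\lceil4\log(2n)\rceil,\qquad\ell=2sN .$$

Use intervals of length $\ell$ as cells. Let $\nu_h(z)_i$ be the value at $i$ of the total variation fit to the observations within distance $\ell$ of $i$. This defines a local map, with $g=3$.

Let $Z_j=z_1+\dots+z_j$. Call a block $[t-s,t+s]$ *flat* if

$$|Z_{t+s}-2Z_t+Z_{t-s}|\le4\bar\lambda .$$

For $z=y$ or $z=y+w$, and conditionally on $w$, this second difference is normal with variance $2s$. A block is therefore flat with probability at most $8\bar\lambda/\sqrt{4\pi s}<1/3$, whatever $m$ is. Blocks with disjoint interiors are conditionally independent. With probability at least $1-2n3^{-N}\ge1-n^{-2}$, neither input has $N$ adjacent flat blocks. We show that $\mu_h(z)=\nu_h(z)$ on this event.

Fix $i$ and $\lambda=\lambda_h$, and put $j_-=\max(0,i-1-\ell)$ and $j_+=\min(n,i+\ell)$. Let $F$ be the partial sums of the full fit. Let $G$, defined on $[j_-,j_+]$, be the partial sums of the window fit started from $G_{j_-}=Z_{j_-}$.

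The optimality conditions give the familiar taut string description. Both sequences stay within $\lambda$ of $Z$ and equal $Z$ at their own endpoints. Each can have a positive second difference only where it equals $Z+\lambda$, and a negative one only where it equals $Z-\lambda$.

Suppose that $F_j>G_j$ for some $j\in\{i-1,i\}$. Then $j_-<j<j_+$. At any interior index where $F>G$, we have $F>Z-\lambda$ and $G<Z+\lambda$. The second difference of $F$ is then nonnegative and that of $G$ is nonpositive. Consequently $F-G$ does not decrease in at least one direction from $j$. By induction it remains positive up to the end of the window in that direction.

This end cannot be $0$ or $n$, where $F=G$. So it lies at distance at least $\ell$ from $j$. Along this stretch $F$ is convex, $G$ is concave, and both are within $\bar\lambda$ of $Z$. Every block in the stretch is therefore flat, which is a contradiction.

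The case $G_j>F_j$ is symmetric. Thus $F$ and $G$ agree at $i-1$ and at $i$, and the two fits agree at $i$.

(b) The proximal gradient map

$$\Phi_z(\beta)=\operatorname{prox}_{\sum_jf_j/A}\Bigl(\beta-A^{-1}\{X^T(X\beta-z)+\nabla P(\beta)\}\Bigr)$$

is a contraction with factor at most $1-1/Q$, and its fixed point is $\hat\beta(z)$. Let $\nu_h(z)$ be $X$ times the result of $T$ iterations of $\Phi_z$, started from the deterministic point $\hat\beta(m)$. The proximal step acts coordinatewise. Each coordinate of $\nu_h(z)$ therefore depends only on inputs within distance $(2T+1)R_0$.

We have $\|X\|^2\le A$, and strong convexity gives $\|\hat\beta(z)-\hat\beta(m)\|\le\sqrt A\,\|z-m\|/\alpha$. Hence

$$\|\mu_h(z)-\nu_h(z)\|\le Qe^{-T/Q}\|z-m\| .$$

Both inputs satisfy $E\|z-m\|^2\le2n$. By Markov's inequality, both satisfy $\|z-m\|\le2n^{3/2}$ with probability at least $1-n^{-2}$. It suffices to take $T=\lceil Q\log(2Qn^{5/2})\rceil$ and cubes of side $(2T+1)R_0$. □

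**Proof of Proposition 2.1.** Take $\mu_1=0$ and $\mu_2(z)_i=G(z_i)$. If $T$ denotes the exact or estimated divergence of $\mu_2$, then

$$n[\Gamma(2)-\Gamma(1)]=n\Delta(2)-2\sum_i\varepsilon_iG(\varepsilon_i)+2T .\tag{A.8}$$

(i) Let $G(t)=n^{-1/4}+n^{-1}\sin(nt)$. Then $n\Delta(2)\sim\sqrt n$, the middle sum in (A.8) is $O_P(n^{1/4})$, and $T=\sum_i\cos(n\varepsilon_i)$. Since $T/\sqrt n$ is asymptotically $N(0,1/2)$, the event $T<-\sqrt n$ has probability bounded away from zero. On this event (A.8) is at most $(-1+o_P(1))\sqrt n$.

(ii) Suppose first that $\tau\le n^{-1/6}$. Put $\omega=n^{1/6}$, $\theta=\tau\omega\le1$ and $G(t)=n^{-1/3}\sin(\omega t)$. Then $n\Delta(2)=(\frac12+o_P(1))n^{1/3}$, and the middle sum is $O_P(n^{1/6})$. Further, $T=n^{-1/6}\sum_iZ_i$, where

$$Z_i=\frac1{n_R}\sum_j\frac{w_i^j\{\sin(\omega\varepsilon_i+\theta w_i^j)-\sin(\omega\varepsilon_i)\}}\theta .$$

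The $Z_i$ are independent and identically distributed, with uniformly bounded third absolute moments. Gaussian integration by parts gives $E(Z_i\mid\varepsilon_i)=e^{-\theta^2/2}\cos(\omega\varepsilon_i)$. Hence $|EZ_i|\le e^{-\omega^2/2}$ and $\liminf\operatorname{var}Z_i\ge1/(2e)$. By the Berry–Esseen theorem, $T<-n^{1/3}$ with probability bounded away from zero. On this event (A.8) is at most $(-\frac32+o_P(1))n^{1/3}$.

Suppose next that $\tau>n^{-1/6}$, and take $G(t)=n^{-1/3}(\sqrt e\sin t-t)$. Then $E\varepsilon_iG(\varepsilon_i)=0$ and $n\Delta(2)=(\sinh1-1+o_P(1))n^{1/3}$. Also

$$ET=n^{2/3}(e^{-\tau^2/2}-1)\le-\tfrac13n^{1/3}.$$

Both $T$ and the middle sum have standard deviation $O(n^{1/6})$. Since $\sinh1-1<0.18$, (A.8) is below $-0.4\,n^{1/3}$ with probability tending to one.

In each case (A.8) is less than $-n\Delta(2)/4$ with probability at least $c$, for large $n$. □

**Proof of Theorem 4.1.** We use oscillating perturbations of a Gaussian prior. Related perturbation arguments for empirical Bayes regret appear in Polyanskiy and Wu (2021).

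Form $J=\lfloor\log_2M\rfloor$ groups of $N=\lfloor n/J\rfloor$ sites. At any remaining sites, set $m$ and all the smoothers equal to zero. Define $b$ and $\omega$ by

$$b=e^{-\omega^2}=(64N)^{-1/2}.$$

Give each group an independent uniform sign $s$. Conditionally on $s$, let its means $m_i$ be independent with density $\varphi(t)(1+s\sin2\omega t)$.

Under the prior $\varphi$, the law of $m_i$ given $y_i$ is $N(y_i/2,1/2)$. It follows that, given $s$, the observation $y_i$ has density $1+sb\sin(\omega y_i)$ with respect to $N(0,2)$. By Tweedie's formula, the posterior mean given $s$ is

$$G_s(y_i)=\frac{y_i}2+\frac{sb\omega\cos(\omega y_i)}{1+sb\sin(\omega y_i)},$$

and $|G_+(t)-G_-(t)|\ge2b\omega|\cos\omega t|$.

Our smoothers apply $G_+$ or $G_-$ in each group. There are $2^J\le M$ of them, and we repeat some to obtain $M$. The prior average of $\min_hE\Delta(h)$ is at most the Bayes risk when the signs are known. The prior average of $E\Delta(\tilde m)$ is at least the Bayes risk when they are unknown.

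Let $\pi_\pm$ be the posterior probabilities of the two signs in a group. By the conditional variance formula, each group contributes

$$I=E\Bigl[\pi_+\pi_-\sum_i\{G_+(y_i)-G_-(y_i)\}^2\Bigr]$$

to $n$ times the difference between these Bayes risks. Let $P_0=N(0,2)^{\otimes N}$ and $L_\pm=\prod_i(1\pm b\sin\omega y_i)$. Then

$$I=E_0\Bigl[\frac{L_+L_-}{2(L_++L_-)}\sum_i\{G_+(y_i)-G_-(y_i)\}^2\Bigr]\ge b^2\omega^2\,E_0\Bigl[\min(L_+,L_-)\sum_i\cos^2\omega y_i\Bigr].$$

We have $E_0L_\pm=1$ and $\operatorname{var}_0L_\pm\le e^{1/64}-1<1/60$. So each of the events $L_\pm<1/2$ has probability at most $1/15$. Since $E_0\cos^2\omega y_i\ge1/2$, the event $\sum_i\cos^2\omega y_i\ge N/4$ has probability at least $1/3$. Consequently

$$I\ge\frac15\cdot\frac12\cdot\frac N4\,b^2\omega^2=\frac{\log(64N)}{5120}.$$

The condition $M\le e^{\sqrt n}$ implies $64N\ge\sqrt n$. Summing over the $J$ groups completes the proof. □

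**Proof of Theorem 4.2.** We use only the first $k$ coordinates and set $m$ and the smoothers to zero elsewhere. The Varshamov–Gilbert lemma [Tsybakov (2009), Lemma 2.9] provides a set $\mathcal V\subset\{0,\frac12\}^k$ with at least $2^{k/8}$ points, any two of which differ in at least $k/8$ coordinates. Their squared distances are thus at least $k/32$.

Let $m$ be uniform on $\mathcal V$, and let $R$ be the number of points of $\mathcal V$ that are closer to $y$ than $m$ is. Ties have probability zero. The mutual information between $m$ and $y$ is at most $k/32$. Fano's inequality, applied to the nearest-point decoder, gives

$$P(R\ge1)\ge1-\frac{k/32+\log2}{(k/8)\log2}\ge\frac12 .$$

Form a subset $\mathcal V'$ by keeping $m$ and, independently, each other point with probability $\eta$. Given $\mathcal V'$, the vector $m$ is uniform on $\mathcal V'$. The probability that $m$ is the second nearest point of $\mathcal V'$ to $y$ is

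$$E\bigl[R\eta(1-\eta)^{R-1}\bigr].$$

For each $1\le R<2^k$, some $\eta\in\{2^{-1},\dots,2^{-k-2}\}$ satisfies $\frac14<R\eta\le\frac12$. The expression in brackets is then at least $1/8$. Hence, for one of these values of $\eta$, the probability is at least $1/(16(k+2))$. Fix a realization of $\mathcal V'$ for which the conditional probability is at least as large.

Let $\mu_1(y)$ and $\mu_2(y)$ be the nearest and second nearest points of $\mathcal V'$ to $y$. Under the uniform prior on $\mathcal V'$, their posterior probabilities satisfy $\pi_1\ge\pi_2$, and $E\pi_2\ge1/(16(k+2))$.

Any $\tilde m$ is at squared distance at least $k/128$ from one of these two points. With probability at least $E\pi_2$, that point is $m$. In that case $\Delta(\hat h_0)=0$ and $\Delta(\tilde m)\ge k/(128n)$. The supremum over $m$ is at least this prior average. □

## REFERENCES

AUDIBERT, J.-Y. (2008). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems* **20**.

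BATSON, J. and ROYER, L. (2019). Noise2Self: blind denoising by self-supervision. In *Proc. 36th International Conference on Machine Learning* 524–533.

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

BELLEC, P. C. and YANG, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In *Proc. 37th International Conference on Machine Learning*. arXiv:1905.12517.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

DAI, D., RIGOLLET, P. and ZHANG, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40** 1878–1905.

DELEDALLE, C.-A., VAITER, S., FADILI, J. and PEYRÉ, G. (2014). Stein Unbiased GrAdient estimator of the Risk (SUGAR) for multiple parameter selection. *SIAM J. Imaging Sci.* **7** 2448–2487.

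DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

GHOSH, S., IGNATIADIS, N., KOEHLER, F. and LEE, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

GIRARD, D. A. (1989). A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.* **56** 1–23.

GIRARD, D. A. (1998). Asymptotic comparison of (partial) cross-validation, GCV and randomized GCV in nonparametric regression. *Ann. Statist.* **26** 315–334.

HÄRDLE, W., HALL, P. and MARRON, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–101.

JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

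LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

RAMANI, S., BLU, T. and UNSER, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* **17** 1540–1554.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

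TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

YE, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93** 120–131.

ZHANG, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7** 181–193.
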